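\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator{\Off}{Off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp rates for stochastic probing]{Sharp convergence rates of stochastic probing for the trace of functions of sparse symmetric matrices}
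\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stochastic probing for the trace of $f(A)$, where $A$ is a sparse symmetric matrix of order $n$. Under a sign condition on the entries of $f(A)$, Frommer, Rinelli and Schweitzer bounded the variance for a distance-$d$ coloring by $4nE_d(f)^2$, where $E_d(f)$ is the error of best uniform polynomial approximation. We remove the sign condition and show that the uniform error can be replaced by a dyadic sum of mean-square errors. This costs a constant factor on banded, lattice and planar graphs, and the logarithm of the number of colors on an arbitrary graph. For the entropy and the absolute value, the variance bound gains a full power of $d$ and becomes sharp. On $D$-dimensional lattices we also prove a lower bound, for each continuous $f$, for all nonadaptive linear estimators that use $N$ quadratic forms. As a consequence, for $s>1/2$, a worst-case mean squared error $O(nN^{-1-2s/D})$ is attainable if and only if the mean-square polynomial approximation error of $f$ is $O(d^{-s})$.
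\end{abstract}

\maketitle

\section{Introduction}
Log-determinants, entropies and graph energies are quantities of the form
\begin{equation}\label{eq:trace}
\tr(f(A))=\sum_{i=1}^n [f(A)]_{ii},
\end{equation}
with $A\in\R^{n\times n}$ sparse and symmetric. For large $n$ one can afford only a limited number $N$ of quadratic forms $\vec x^Tf(A)\vec x$. Hutchinson's estimator~\cite{Hut} takes the vectors $\vec x$ at random and has variance $O(n/N)$. Probing~\cite{FSS,TS} takes indicator vectors of sets of nodes that are more than $d$ steps apart in the graph of $A$. Stochastic probing~\cite{ASE} puts random signs on these sets. A recent account of these methods is given in~\cite{EKN}.

Our starting point is the analysis of Frommer, Rinelli and Schweitzer~\cite{FRS}. They proved that the error of stochastic probing is $O(\sqrt n)$, with a constant that decays in $d$, in two situations: when $f(A)$ decays exponentially on a banded or lattice graph, and when the distant entries of $f(A)$ have one sign. In the second case the variance is at most $4nE_d(f)^2$, with $E_d(f)$ the error of best uniform approximation by polynomials of degree $d$. Later work includes new colorings of toroidal lattices~\cite{Pap} and polynomial control variates~\cite{RSV}. For a free-electron model and a function with a kink, Wang, Chern, Batista and Barros~\cite{WCBB} had derived a variance of order $nN^{-1-3/D}$ in dimension $D$ from the asymptotics of the entries of $f(A)$. This is much smaller than uniform approximation suggests, but the derivation uses translation invariance.

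In this paper we show that mean-square approximation, with the Chebyshev weight, controls stochastic probing. Theorem~\ref{thm:main} bounds the variance in these terms for every graph and every distance-$d$ coloring. It assumes nothing about signs, entrywise decay or the distribution of the eigenvalues, which may all lie next to a singularity of $f$. Theorem~\ref{thm:minimax} shows that on lattices the mean-square error also limits every nonadaptive linear estimator, for each individual $f$. Together they determine the optimal rate whenever that error decays like $d^{-s}$ with $s>1/2$. In particular, the exponent of~\cite{WCBB} can be attained for all matrices on a lattice and cannot be improved, although the regular coloring misses it in the worst case.

\subsection{Outline}
Section~\ref{sec:review} collects known results. Section~\ref{sec:upper} contains the new variance and tail bounds, and Section~\ref{sec:lower} treats optimality. Section~\ref{sec:other} comments on other variance reduction techniques. Two examples are worked out in Section~\ref{sec:examples}, and open questions follow in Section~\ref{sec:conclusions}.

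\subsection{Notation}
Let $G$ be an undirected graph on a set $V$ of $n$ nodes, with geodesic distance $\dist(i,j)$. We write $\cA(G)$ for the set of real symmetric matrices $A$ with spectrum in $[-1,1]$ and $[A]_{ij}=0$ whenever $\dist(i,j)>1$. The function $f:[-1,1]\to\R$ is always continuous; other intervals are handled by an affine change of variables. The $\beta$-banded graph joins distinct $i,j\in\{1,\dots,n\}$ with $|i-j|\le\beta$. A $D$-dimensional lattice is a box in $\Z^D$ with nearest-neighbor edges.

For a matrix $M$, we denote by $[M]_C$ the principal submatrix on $C\subseteq V$ and by $\Off(M)$ the off-diagonal part. The spectral and Frobenius norms are $\|M\|_2$ and $\|M\|_F$, and $\langle M,M'\rangle=\tr(M^TM')$. Expectation and variance are $\E$ and $\Var$. The relation $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

\section{Review of basic results}\label{sec:review}

\subsection{Polynomial approximation}
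Let $\Pi_d$ be the polynomials of degree at most $d$, and let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. Put $\|g\|^2=\frac1\pi\int_0^\pi g(\cos\theta)^2\,d\theta$, and let $\sum_{k\ge0}c_kT_k$ be the Chebyshev series of $f$. The uniform and the mean-square approximation errors are
\[
E_d(f)=\min_{p\in\Pi_d}\max_{|x|\le1}|f(x)-p(x)|,\qquad
L_d(f)=\min_{p\in\Pi_d}\|f-p\|=\Big(\frac12\sum_{k>d}c_k^2\Big)^{1/2}.
\]
Clearly $L_d(f)\le E_d(f)$. For $d\ge1$ we also use
\[
L_d^*(f)=\sum_{j=0}^\infty 2^{j/2}L_{2^jd}(f).
\]
For $s>1/2$, summing a geometric series shows that
\begin{equation}\label{eq:geometric}
L_d(f)\le Cd^{-s}\text{ for all }d\ge1\quad\Longrightarrow\quad L_d^*(f)\le\frac{C\,d^{-s}}{1-2^{1/2-s}}\text{ for all }d\ge1 .
\end{equation}

\subsection{Stochastic probing}
Let $d\ge1$. A \emph{distance-$d$ coloring} is a partition $C_1,\dots,C_m$ of $V$ in which distinct nodes of one class have distance greater than $d$. Given positive integers $\cN=(N_1,\dots,N_m)$, the stochastic probing estimator is
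\[
\cT_d^{\cN}(f(A))=\sum_{\ell=1}^m\frac1{N_\ell}\sum_{u=1}^{N_\ell}(\vec w_\ell^{(u)})^Tf(A)\vec w_\ell^{(u)} .
\]
The vectors $\vec w_\ell^{(u)}$ vanish outside $C_\ell$, and all their other entries are independent uniform signs. We put $N_{\min}=\min_\ell N_\ell$.

\begin{theorem}[Lemma~3.5 and Theorem~3.8 in~\cite{FRS}]\label{thm:known}
The estimator $\cT_d^{\cN}(f(A))$ is unbiased, and
\begin{equation}\label{eq:variance}
\Var[\cT_d^{\cN}(f(A))]=\sum_{\ell=1}^m\frac{V_\ell}{N_\ell},\qquad V_\ell=2\|\Off([f(A)]_{C_\ell})\|_F^2 .
\end{equation}
For $\varepsilon>0$, its error has modulus at least $\varepsilon$ with probability at most $2\exp(-\varepsilon^2/(8\eta_1+8\varepsilon\eta_2))$, where
\[
\eta_1=\sum_\ell\frac{\|\Off([f(A)]_{C_\ell})\|_F^2}{N_\ell},\qquad
\eta_2=\max_\ell\frac{\|\Off([f(A)]_{C_\ell})\|_2}{N_\ell}.
\]
\end{theorem}

The tail bound rests on an inequality of Cortinovis and Kressner~\cite{CK}. Both statements involve unknown entries of $f(A)$, so convergence rates require a priori bounds. Proposition~3.9 of~\cite{FRS} gives such bounds for specific colorings of banded graphs and lattices under exponential decay. For general graphs the result is as follows.

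\begin{proposition}[Proposition~3.10 in~\cite{FRS}]\label{prop:known}
If the entries $[f(A)]_{ij}$ with $\dist(i,j)>d$ all have the same sign, then $V_\ell\le4|C_\ell|E_d(f)^2$.
\end{proposition}

\section{A priori bounds for stochastic probing}\label{sec:upper}
By~\eqref{eq:variance}, it is enough to control
\[
\tau_d(f(A))=\Big(\sum_{\dist(i,j)>d}[f(A)]_{ij}^2\Big)^{1/2},
\]
where the sum runs over ordered pairs. We cut $G$ into pieces of diameter at most $d$, which changes $A$ by a matrix of small rank, and estimate the effect of this change on each dyadic part of the Chebyshev series. Splittings into a block diagonal and a low-rank part also underlie the divide and conquer algorithms of~\cite{CKM}.

\subsection{Separators}

\begin{definition}
A set $S\subseteq V$ is a \emph{$d$-separator} if any two nodes in the same component of $G-S$ have distance at most $d$ in $G$. We denote by $\gamma_d(G)$ the minimum of $d|S|/n$ over all $d$-separators.
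\end{definition}

The third part of the next lemma is the ball-growing argument of Awerbuch~\cite{Awe}.

\begin{lemma}\label{lem:separator}
Let $d\ge1$.
\begin{enumerate}
\item If $G$ is the $\beta$-banded graph, then $\gamma_d(G)\le1$.
\item If $G$ is a $D$-dimensional lattice, then $\gamma_d(G)\le D^2$.
\item If $G$ has a distance-$d$ coloring with $m$ colors, then $\gamma_d(G)\le3\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Alternately keep $d\beta$ consecutive nodes and delete the next $\beta$. This gives a $d$-separator with at most $n/(d+1)$ nodes.

(2) Let the coordinates start at $1$, put $h=\lfloor d/D\rfloor+2$, and delete the nodes with a coordinate divisible by $h$. At most $Dn/h\le D^2n/d$ nodes are deleted. The remaining boxes have diameter at most $D(h-2)\le d$.

(3) If $m=1$, there are no edges and $S=\emptyset$ works. If $m\ge2$ and $d=1$, take $S=V$. Otherwise put $h=\lfloor d/2\rfloor\ge d/3$ and repeat the following step until no nodes remain. Choose a node, and let $B_u$ be the ball of radius $u$ around it in the remaining graph. The nodes of $B_h$ have distinct colors, so $|B_h|\le m$. Hence $|B_{u+1}|\le m^{1/h}|B_u|$ for some $0\le u<h$. Add $B_{u+1}\setminus B_u$ to $S$ and remove $B_{u+1}$.

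The sets $B_u$ chosen in this way are the components of $G-S$, and their diameter is at most $d$. In each step, the fraction of the removed nodes that enters $S$ is at most $1-m^{-1/h}\le(\log m)/h$.
\end{proof}

\begin{remark}
By a theorem of Klein, Plotkin and Rao~\cite{KPR}, one can delete $O(n/d)$ edges of a planar graph $G$ so that any two nodes in the same remaining component have distance at most $d$ in $G$. Taking one endpoint of each deleted edge shows that $\gamma_d(G)$ is bounded by an absolute constant for planar graphs.
\end{remark}

\subsection{Perturbations of low rank}
The effect of finite-rank perturbations on functions of operators is known to be connected with rational approximation and Besov spaces; see Aleksandrov and Peller~\cite{AP}. We need an explicit inequality of this type, which we prove directly.

\begin{lemma}\label{lem:rank}
Let $A,A'$ be real symmetric with spectra in $[-1,1]$ and $\rank(A-A')\le\rho$. For $g=\sum_{k=1}^Ka_kT_k$ with real coefficients,
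\[
\|g(A)-g(A')\|_F^2\le55\,\rho K\,\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Let $r=2K/(2K+1)$ and let $\mu$ be the uniform probability measure on $[0,\pi]$. With $z=re^{\mathrm i\theta}$, define
\[
P_\theta(x)=1+2\sum_{k\ge1}r^k\cos(k\theta)T_k(x)=\operatorname{Re}\frac{1-z^2}{1-2zx+z^2}.
\]
For $x=\cos\varphi$, this is the mean of the values of the Poisson kernel $(1-r^2)/(1-2r\cos\psi+r^2)$ at $\psi=\theta\pm\varphi$. Thus, for $|x|\le1$,
\begin{equation}\label{eq:poisson}
0\le P_\theta(x)\le\frac{1+r}{1-r}=4K+1\le5K,\qquad\int P_\theta(x)\,d\mu(\theta)=1 .
\end{equation}

Put $\Phi_\theta=P_\theta(A)-P_\theta(A')$. By the resolvent identity, the inverses of $(1+z^2)I-2zA$ and $(1+z^2)I-2zA'$ differ by a matrix of rank at most $\rho$. Taking a real part at most doubles the rank, so $\rank\Phi_\theta\le2\rho$. Both $P_\theta(A)$ and $P_\theta(A')$ have spectrum in $[0,5K]$, so $\|\Phi_\theta\|_2\le5K$. The nuclear norm of $\Phi_\theta$ is therefore at most $10\rho K$.

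For bounded measurable real $h$, let $\Psi(h)=\int h(\theta)\Phi_\theta\,d\mu(\theta)$. Then $\Psi(h)=g_h(A)-g_h(A')$ with $g_h(x)=\int h(\theta)P_\theta(x)\,d\mu(\theta)$. If $|h|\le1$, then $|g_h|\le1$ by~\eqref{eq:poisson}, and so $\|\Psi(h)\|_2\le2$. For fixed $\theta$, take $h(\theta')=\operatorname{sign}\langle\Phi_\theta,\Phi_{\theta'}\rangle$. Duality of the nuclear and spectral norms gives
\[
\int|\langle\Phi_\theta,\Phi_{\theta'}\rangle|\,d\mu(\theta')=\langle\Phi_\theta,\Psi(h)\rangle\le20\rho K .
\]
For arbitrary $h$, it follows by symmetry that
\[
\|\Psi(h)\|_F^2\le\iint\frac{h(\theta)^2+h(\theta')^2}{2}\,|\langle\Phi_\theta,\Phi_{\theta'}\rangle|\,d\mu(\theta)\,d\mu(\theta')\le20\rho K\int h^2\,d\mu .
\]
Finally take $h(\theta)=\sum_{k=1}^Kr^{-k}a_k\cos k\theta$. Then $g_h=g$ and $\int h^2\,d\mu\le r^{-2K}\|g\|^2\le e\|g\|^2$. Since $20e<55$, the lemma follows.
\end{proof}

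\subsection{Variance of the stochastic probing estimator}
We can now prove our first main result.

\begin{theorem}\label{thm:main}
Let $G$ be any graph, $A\in\cA(G)$ and $d\ge1$. Put
\[
\Theta_d=\min\big\{E_d(f)^2,\ 220\,\gamma_d(G)\,L_d^*(f)^2\big\},
\]
where the second term is omitted if $L_d^*(f)=\infty$. Then $\tau_d(f(A))^2\le n\Theta_d$. For every distance-$d$ coloring and every $\cN$, we have $V_\ell\le2|C_\ell|E_d(f)^2$ and
\begin{equation}\label{eq:main}
\Var[\cT_d^{\cN}(f(A))]\le\frac{2n\,\Theta_d}{N_{\min}} .
\end{equation}
\end{theorem}

\begin{proof}
For $p\in\Pi_d$ we have $[p(A)]_{ij}=0$ whenever $\dist(i,j)>d$. Let $p$ be the best uniform approximation and $R=f(A)-p(A)$, so that $\|R\|_2\le E_d(f)$. Then $\tau_d(f(A))^2\le\|R\|_F^2\le nE_d(f)^2$. Moreover,
\begin{equation}\label{eq:off}
\Off([f(A)]_{C_\ell})=\Off([R]_{C_\ell}),
\end{equation}
which gives $V_\ell\le2\|[R]_{C_\ell}\|_F^2\le2|C_\ell|E_d(f)^2$.

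Now assume $L_d^*(f)<\infty$ and put $g_j=\sum_{2^jd<k\le2^{j+1}d}c_kT_k$ for $j\ge0$. Then $\|g_j\|\le L_{2^jd}(f)$, and $\max|g_j|\le(2^{j+1}d)^{1/2}\|g_j\|$ by the Cauchy--Schwarz inequality. Hence $\sum_jg_j$ converges uniformly, and its sum differs from $f$ by an element of $\Pi_d$.

Let $S$ be a $d$-separator with $|S|=n\gamma_d(G)/d$. Obtain $A'$ from $A$ by setting to zero all off-diagonal entries in the rows and columns indexed by $S$. Then $\rank(A-A')\le2|S|$. The matrix $A'$ is block diagonal, with one block for each component of $G-S$ and each node of $S$. The blocks are principal submatrices of $A$, so the spectrum of $A'$ lies in $[-1,1]$. Nodes at distance greater than $d$ belong to different blocks, so the corresponding entries of $g_j(A')$ vanish. The triangle inequality and Lemma~\ref{lem:rank} give
\[
\tau_d(f(A))\le\sum_{j\ge0}\|g_j(A)-g_j(A')\|_F
\le\sum_{j\ge0}\big(55\cdot2|S|\cdot2^{j+1}d\big)^{1/2}L_{2^jd}(f)
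=\big(220\,n\gamma_d(G)\big)^{1/2}L_d^*(f).
\]
Finally, $\sum_\ell V_\ell\le2\tau_d(f(A))^2$, so~\eqref{eq:main} follows from~\eqref{eq:variance}.
\end{proof}

The bound in terms of $E_d(f)$ is elementary, and it already gives Proposition~\ref{prop:known} without the sign condition and with half the constant. The bound in terms of $L_d^*(f)$ is the one that changes the rate of convergence.

\begin{remark}\label{rem:half}
By~\eqref{eq:geometric}, the variance is at most a constant times $n\gamma_d(G)d^{-2s}\sup_kk^{2s}L_k(f)^2$ for each $s>1/2$. No such inequality holds for $s=1/2$. Indeed, $f_K=\sum_{k=1}^KT_k/k$ satisfies $kL_k(f_K)^2\le1/2$ for all $k$. As $K\to\infty$, we have $f_K(1)\to\infty$, whereas $f_K(x)$ converges for $-1\le x<1$. Let $A$ be the adjacency matrix of a connected graph divided by its Perron root. The Perron vector is positive, so all entries of $f_K(A)$ tend to infinity. So does the variance, unless all color classes are singletons.
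\end{remark}

\subsection{Tail bounds}
Theorem~\ref{thm:main} also makes the tail bound of Theorem~\ref{thm:known} explicit.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $0<\delta<1$. With probability at least $1-\delta$,
\[
|\cT_d^{\cN}(f(A))-\tr(f(A))|\le2\sqrt{\frac{n\Theta_d\log(2/\delta)}{N_{\min}}}+\frac{16E_d(f)\log(2/\delta)}{N_{\min}} .
\]
\end{corollary}

\begin{proof}
We have $\eta_1\le n\Theta_d/N_{\min}$, and~\eqref{eq:off} gives $\eta_2\le2E_d(f)/N_{\min}$. If $\eta_1=0$, the estimator is exact. Otherwise put $t=\log(2/\delta)$ and apply Theorem~\ref{thm:known} with $\varepsilon=\sqrt{8\eta_1t}+8\eta_2t$, which satisfies $\varepsilon^2\ge t(8\eta_1+8\varepsilon\eta_2)$.
\end{proof}

\section{Optimality on lattices}\label{sec:lower}
In this section $G_\nu$ is the lattice on $V=\{1,\dots,\nu\}^D$, so $n=\nu^D$. We write $\vec e_1,\dots,\vec e_D$ for the unit vectors of $\Z^D$.

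\subsection{The regular coloring}
The coloring analyzed in~\cite{FRS,FSS} gives two nodes the same color if their coordinates agree modulo $d+1$. It has $m=(d+1)^D$ colors, and we call it the \emph{regular coloring}. To find bad matrices for it we use a variant of a construction of Montanaro and Shao~\cite{MS}.

\begin{lemma}\label{lem:jacobi}
There is a symmetric tridiagonal matrix $J$ of order $d+2$ with spectrum in $[-1,1]$ and $|[f(J)]_{1,d+2}|=E_d(f)$.
\end{lemma}

\begin{proof}
If $E_d(f)=0$, take $J=0$. Otherwise let $p\in\Pi_d$ be the best approximation, and let $x_0<\dots<x_{d+1}$ be points at which $f-p$ alternately takes the values $\pm E_d(f)$. Give them probability weights $w_u$ proportional to $\prod_{u'\ne u}|x_u-x_{u'}|^{-1}$. Let $q_0=1,q_1,\dots,q_{d+1}$ be the orthonormal polynomials for these weights. The matrix $J$ of multiplication by $x$ in this basis is symmetric and tridiagonal, with eigenvalues $x_u$.

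Divided differences of order $d+1$ vanish on $\Pi_d$, so $x_u\mapsto(-1)^u$ is a unit vector orthogonal to $\Pi_d$. It therefore equals $\pm q_{d+1}$, and
\[
[f(J)]_{1,d+2}=\sum_uw_u\,(f-p)(x_u)\,q_{d+1}(x_u)=\pm E_d(f).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:regular}
Let $\nu\ge2(d+1)$. For the regular coloring and any $\cN$ with $\sum_\ell N_\ell\le N$,
\[
\sup_{A\in\cA(G_\nu)}\Var[\cT_d^{\cN}(f(A))]\ge\frac4{3^D}\cdot\frac{nm}{N}\cdot\frac{E_d(f)^2}{d+2}.
\]
\end{proposition}

\begin{proof}
Consider the segments $i,i+\vec e_1,\dots,i+(d+1)\vec e_1$ contained in $V$. The two ends of a segment have the same color. With $x=\nu/(d+1)\ge2$, each color occurs at the ends of at least $(\lfloor x\rfloor-1)^D\ge(x/3)^D=3^{-D}n/m$ segments.

Split the segments into $d+2$ families according to the first coordinate of $i$ modulo $d+2$. The segments in a family are disjoint. Placing $J$ on each of them, and zeros elsewhere, gives a matrix in $\cA(G_\nu)$. By~\eqref{eq:variance}, a segment with ends in $C_\ell$ contributes at least $4E_d(f)^2/N_\ell$ to the variance. The variances for the $d+2$ matrices thus add up to at least $4E_d(f)^2\,3^{-D}(n/m)\sum_\ell N_\ell^{-1}$, and $\sum_\ell N_\ell^{-1}\ge m^2/N$.
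\end{proof}

For equal sample sizes, \eqref{eq:main} is therefore sharp up to a constant whenever $E_d(f)^2/d\asymp L_d^*(f)^2$. Both examples in Section~\ref{sec:examples} have this property.

\subsection{Random colorings}
The matrices just constructed exploit that the pairs of equal color are known in advance. The standard randomization of the greedy coloring prevents this. Order the nodes, and suppose that each has at most $\kappa$ predecessors within distance $d$. Given $N>\kappa$ colors, assign to each node in turn a uniformly random color among those not used by these predecessors. Let $\widetilde\cT_d^N$ be stochastic probing for the resulting coloring, with one vector per nonempty class.

\begin{lemma}\label{lem:random}
The estimator $\widetilde\cT_d^N(f(A))$ is unbiased and has variance at most $2\tau_d(f(A))^2/(N-\kappa)$.
\end{lemma}

\begin{proof}
It is unbiased conditionally on the coloring, so its variance is the expectation of~\eqref{eq:variance}. Distinct nodes within distance $d$ never share a color. Any other two share a color with probability at most $1/(N-\kappa)$, since the later one chooses among at least $N-\kappa$ colors.
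\end{proof}

\subsection{The best possible rate}
We compare this estimator with all others of the same general form.

\begin{definition}
A \emph{linear estimator with budget $N$} is a map $\cT(B)=\sum_{u=1}^N\omega_u\,\vec x_u^TB\vec x_u$ with random weights $\omega_u\in\R$ and random vectors $\vec x_u\in\R^n$. Their joint distribution may depend on $G$ and $f$, but not on $A$. We put
\[
\cR_N(f,G)=\inf_{\cT}\ \sup_{A\in\cA(G)}\E\big[(\cT(f(A))-\tr(f(A)))^2\big].
\]
\end{definition}

This class contains Hutchinson's estimator and deterministic and stochastic probing with any fixed or random coloring. Bias is allowed. Matrices whose graph is exactly $G$ are dense in $\cA(G)$, so by Fatou's lemma the supremum is unchanged if it is restricted to them.

A lower bound needs matrices for which $f(A)$ has substantial entries at every distance, even if many $c_k$ vanish. Randomly scaled and shifted tridiagonal Toeplitz operators have this property. To prove it we use a classical identity of Logan and Shepp~\cite{LS}: if $(y_1,y_2)$ is uniform on the unit disk, then
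\begin{equation}\label{eq:ridge}
\E\big[U_k(y_1)\,U_l(y_1\cos\psi+y_2\sin\psi)\big]=\delta_{kl}\,\frac{U_k(\cos\psi)}{k+1}.
\end{equation}

\begin{lemma}\label{lem:toeplitz}
Let $t$ be uniform on $[0,1]$, let $\xi$ be an independent uniform sign, and put
\[
\hat f_k=\frac1\pi\int_0^\pi f\big(\xi(t\cos\theta+t-1)\big)\cos(k\theta)\,d\theta .
\]
Then, for $k\ge1$,
\[
\E[\hat f_k^{\,2}]=\sum_{K\ge k}\frac{c_K^2+c_{K+1}^2}{4(2K+1)} .
\]
\end{lemma}

\begin{proof}
Both sides are continuous in $f$ for the uniform norm, so we may assume that $f$ is a polynomial. Fix $\xi$, and let $\varphi$ be uniform on $[0,2\pi]$ and independent of $t$. The point $(y_1,y_2)=\sqrt t\,(\cos\varphi,\sin\varphi)$ is uniform on the unit disk, and $T_2(y_1)=t\cos2\varphi+t-1$. Using $T_K\circ T_2=T_{2K}=(U_{2K}-U_{2K-2})/2$ for $K\ge1$, we expand $F(t,\varphi)=f(\xi T_2(y_1))$ in two ways:
\[
F(t,\varphi)=\sum_{k\in\Z}\hat f_k\,e^{2\mathrm ik\varphi}=\alpha+\frac12\sum_{K\ge1}\xi^K(c_K-\xi c_{K+1})\,U_{2K}(y_1),
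\]
where $\alpha$ is a constant. Compute the mean of $F(t,\varphi)F(t,\varphi-\psi)$ over $t$ and $\varphi$ from each expansion. By~\eqref{eq:ridge},
\[
\sum_{k\in\Z}\E[\hat f_k^{\,2}\mid\xi]\,e^{2\mathrm ik\psi}=\alpha^2+\sum_{K\ge1}\frac{(c_K-\xi c_{K+1})^2}{4(2K+1)}\,U_{2K}(\cos\psi).
\]
Since $U_{2K}(\cos\psi)=\sum_{|k|\le K}e^{2\mathrm ik\psi}$, comparing coefficients and averaging over $\xi$ proves the claim.
\end{proof}

The next lemma transfers this one-dimensional construction to $\Z^D$.

\begin{lemma}\label{lem:paths}
There is a random symmetric operator $H$ on $\ell^2(\Z^D)$ with $\|H\|_2\le1$ and $[H]_{ij}=0$ for $\dist(i,j)>1$ such that, for all $i\ne j$,
\[
\E\big[[f(H)]_{ij}^2\big]\ge2^{-D-3}\sum_{K\ge\dist(i,j)}\frac{c_K^2}{(K+1)^D}.
\]
\end{lemma}

\begin{proof}
Draw independently a uniform sign vector $\zeta\in\{\pm1\}^D$ and a uniform point $(p_1,\dots,p_D)$ of the probability simplex. Given these, draw independent directions $a_u\in\{1,\dots,D\}$, $u\in\Z$, with probabilities $p_1,\dots,p_D$. Call $\zeta^Ti$ the level of $i\in\Z^D$, and join each node $i$ of level $u$ to its successor $i+\zeta_{a_u}\vec e_{a_u}$. This maps level $u$ bijectively onto level $u+1$, so it partitions $\Z^D$ into doubly infinite paths.

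Take $t,\xi$ as in Lemma~\ref{lem:toeplitz}, independent of the paths. Let $H$ have the entry $\xi(t-1)$ on the diagonal, $\xi t/2$ on the edges of the paths, and zero elsewhere. On each path, $H$ is the convolution operator with symbol $\xi(t\cos\theta+t-1)\in[-1,1]$. Hence $\|H\|_2\le1$, and $[f(H)]_{ij}=\hat f_k$ if $j$ is the $k$th successor of $i$.

Let $k=\dist(i,j)$. With probability at least $2^{-D}$, all the numbers $k_a=\zeta_a(j_a-i_a)$ are nonnegative, and then they sum to $k$. Given such a $\zeta$, the node $j$ is the $k$th successor of $i$ with probability
\[
\frac{k!}{k_1!\cdots k_D!}\,\E\big[p_1^{k_1}\cdots p_D^{k_D}\big]=\binom{k+D-1}{D-1}^{-1}\ge(k+1)^{1-D}.
\]
Lemma~\ref{lem:toeplitz} gives $\E[\hat f_k^{\,2}]\ge\sum_{K\ge k}c_K^2/(8(K+1))$. Multiplying these bounds and using $k\le K$ completes the proof.
\end{proof}

This leads to our second main result.

\begin{theorem}\label{thm:minimax}
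Let $N\ge3^D$, $d=\lfloor(N^{1/D}-1)/2\rfloor$ and $d'=\lceil D(8N)^{1/D}\rceil$. For every continuous $f$,
\[
\frac{L_{d'}(f)^2}{128\,(2D)^D\,N}\le\liminf_{\nu\to\infty}\frac{\cR_N(f,G_\nu)}{n}\le\sup_{\nu}\frac{\cR_N(f,G_\nu)}{n}\le\frac{880\,D^2\,L_d^*(f)^2}{N}.
\]
The upper bound is achieved by the unbiased estimator $\widetilde\cT_d^N$, which does not depend on $f$.
\end{theorem}

\begin{proof}
In the lexicographic order we can take $\kappa=((2d+1)^D-1)/2\le N/2$. The upper bound then follows from Lemma~\ref{lem:random}, Theorem~\ref{thm:main} and Lemma~\ref{lem:separator}(2).

For the lower bound, fix an integer $K_1>d'$. We show that, for all $\nu$ above a threshold that does not depend on the estimator, the worst-case mean squared error $\mathcal E$ of any linear estimator with budget $N$ satisfies
\begin{equation}\label{eq:goal}
\mathcal E\ge\frac{n}{256\,(2D)^DN}\sum_{K=d'+1}^{K_1}c_K^2 .
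\end{equation}
Letting first $\nu\to\infty$ and then $K_1\to\infty$ gives the theorem.

The matrix $W=\sum_u\omega_u\vec x_u\vec x_u^T$ is symmetric and has rank at most $N$. With $Z=W-I$, the error of the estimator is $\langle Z,f(A)\rangle$. Put $z_{ij}=\E[[Z]_{ij}^2]\in[0,\infty]$ and $\Delta=\sum_iz_{ii}$. We use repeatedly that $\mathcal E$ is at least the mean squared error for a random $A\in\cA(G_\nu)$ independent of $Z$.

\emph{Step 1: the diagonal of $Z$.} Let $A$ be diagonal with independent entries, each equal to a maximizer or a minimizer of $f$ with probability $1/2$. The diagonal entries of $f(A)$ are independent with variance $E_0(f)^2$. Conditioning on $Z$ gives $\mathcal E\ge E_0(f)^2\Delta\ge L_{d'}(f)^2\Delta$. This proves~\eqref{eq:goal} if $\Delta>n/32$. From now on we assume $\Delta\le n/32$.

\emph{Step 2: the hard matrices.} Let $A\in\cA(G_\nu)$ and let $\Sigma$ be diagonal with independent uniform signs. Then $\Sigma A\Sigma\in\cA(G_\nu)$ and $f(\Sigma A\Sigma)=\Sigma f(A)\Sigma$. Averaging over $\Sigma$ gives
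\begin{equation}\label{eq:signs}
\mathcal E\ge2\sum_{i\ne j}z_{ij}\,[f(A)]_{ij}^2 .
\end{equation}
For $1\le k\le K_1$, put $\lambda_k=2^{-D-3}\sum_{K=k}^{K_1}c_K^2(K+1)^{-D}$. Choose an integer $b$ with $4E_b(f)\le\sqrt{\lambda_k}$ for all nonzero $\lambda_k$. Let $V'$ consist of the nodes at distance greater than $b$ from $\Z^D\setminus V$.

Take $A=[H]_V\in\cA(G_\nu)$ with $H$ from Lemma~\ref{lem:paths}. For $i,j\in V'$ and $p\in\Pi_b$ we have $[p(A)]_{ij}=[p(H)]_{ij}$, and hence $|[f(A)]_{ij}-[f(H)]_{ij}|\le2E_b(f)$. If $1\le\dist(i,j)\le K_1$, Minkowski's inequality gives $\E[[f(A)]_{ij}^2]\ge\lambda_{\dist(i,j)}/4$. Averaging~\eqref{eq:signs} over $H$ and exchanging the sums, we obtain
\begin{equation}\label{eq:scales}
\mathcal E\ge2^{-D-4}\sum_{K=1}^{K_1}\frac{c_K^2\,S_K}{(K+1)^D},\qquad
S_K=\sum_{\substack{i,j\in V'\\1\le\dist(i,j)\le K}}z_{ij}.
\end{equation}

\emph{Step 3: the rank of $W$.} Let $d'<K\le K_1$. A cube $Q$ with $\lfloor K/D\rfloor+1$ nodes per side has diameter at most $K$ and contains $q\ge((K+1)/D)^D\ge8N$ nodes. Put $\Delta_Q=\sum_{i\in Q}[Z]_{ii}^2$. We have $q=\tr([W]_Q)-\tr([Z]_Q)$, and $\tr([W]_Q)^2\le N\|[W]_Q\|_F^2$ because $[W]_Q$ has rank at most $N$. Therefore
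\[
q^2\le2N\|[W]_Q\|_F^2+2q\Delta_Q\le2N\big(\|\Off([Z]_Q)\|_F^2+2q+2\Delta_Q\big)+2q\Delta_Q .
\]
Since $4N\le q/2$, this implies
\[
\|\Off([Z]_Q)\|_F^2\ge\frac qN\Big(\frac q4-2\Delta_Q\Big).
\]
If $\nu$ is large in terms of $D$, $b$ and $K_1$, then $V'$ contains disjoint cubes of this size that cover at least $n/2$ nodes. Summing over them and taking expectations gives
\[
S_K\ge\frac qN\Big(\frac n8-2\Delta\Big)\ge\frac{n\,(K+1)^D}{16\,D^DN}.
\]
Inserting this in~\eqref{eq:scales} proves~\eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:rate}
Fix $D$, $f$ and $s>1/2$, and put $r_N=\sup_\nu\cR_N(f,G_\nu)/n$. Then
\[
r_N=O(N^{-1-2s/D})\quad\Longleftrightarrow\quad L_k(f)=O(k^{-s}).
\]
If $L_k(f)\asymp k^{-s}$, then $r_N\asymp N^{-1-2s/D}$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:minimax} we have $d\asymp d'\asymp N^{1/D}$. Together with~\eqref{eq:geometric}, this gives the implication from right to left and the last statement. For the converse, given a large $k$, take $N=\lfloor(k/D)^D/8\rfloor$. Then $d'\le k$, so $L_k(f)^2\le L_{d'}(f)^2=O(Nr_N)=O(k^{-2s})$.
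\end{proof}

\section{Relation to other variance reduction techniques}\label{sec:other}
A polynomial control variate computes $\tr(p(A))$ exactly and applies a stochastic estimator to $f(A)-p(A)$. The variance is then bounded through $\|f(A)-p(A)\|_F$, as in the recent method of Rinelli, Simunec and Vermeiren~\cite{RSV}. Theorem~\ref{thm:main} cannot be obtained from this norm. The proof of Lemma~\ref{lem:jacobi} shows that $\min_{p\in\Pi_d}\sum_uw_u(f-p)(x_u)^2=E_d(f)^2$. For diagonal matrices whose eigenvalues $x_u$ have relative frequencies tending to $w_u$, we thus have
\[
\min_{p\in\Pi_d}\|f(A)-p(A)\|_F^2=(1+o(1))\,nE_d(f)^2 .
\]
Probing can do better because it removes every entry within distance $d$, whether or not it comes from a polynomial in $A$.

The algorithms of~\cite{Ams,MR} recover a near-best approximation with a prescribed sparsity pattern from matrix-vector products. For the pattern $\dist(i,j)\le d$, the best Frobenius error is exactly $\tau_d(f(A))$, so Theorem~\ref{thm:main} gives a priori bounds for these algorithms too.

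The lower bound of Theorem~\ref{thm:minimax} does not cover methods that read the entries of $A$, such as that of~\cite{RSV}, or that choose their vectors adaptively, such as Hutch++~\cite{MMMW}.

\section{Examples}\label{sec:examples}
We take the two nonsmooth functions from the experiments in~\cite{FRS}. The graph energy corresponds to $f(x)=|x|$. Its odd Chebyshev coefficients vanish, and
\[
c_{2k}=\frac4\pi\,\frac{(-1)^{k+1}}{4k^2-1},\qquad k\ge1 .
\]
The entropy corresponds to $f(x)=-y\log y$ with $y=(1+x)/2$. For $x=\cos\theta$, multiplying the series $\log y=-2\log2+2\sum_{k\ge1}(-1)^{k+1}\cos(k\theta)/k$ by $-y$ gives
\[
c_k=\frac{(-1)^{k+1}}{k(k^2-1)},\qquad k\ge2 .
\]
Thus $L_d(f)\asymp L_d^*(f)\asymp d^{-s}$, with $s=3/2$ for the energy and $s=5/2$ for the entropy.

In both cases $E_d(f)\asymp d^{1/2-s}$. The upper bound follows from $E_d(f)\le\sum_{k>d}|c_k|$. For the lower bound, recall that the de la Vall\'ee Poussin mean of the partial sums of degrees $d,\dots,2d-1$ reproduces $\Pi_d$ and has uniform operator norm at most $3$, so its error is at most $4E_d(f)$. At $x_0=0$ for the energy and $x_0=-1$ for the entropy, the terms $c_kT_k(x_0)$ with $k\ge2$ have one sign and modulus $|c_k|$. Hence $4E_d(f)\ge\sum_{k\ge2d}|c_k|$.

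With one vector per color, Theorem~\ref{thm:main} now gives variances $O(n\gamma_d(G)d^{-3})$ for the energy and $O(n\gamma_d(G)d^{-5})$ for the entropy, for every $A\in\cA(G)$. In comparison, Proposition~\ref{prop:known} gives $O(nd^{-4})$ for the entropy of M-matrices, and the a priori bounds of~\cite{FRS} do not cover the energy.

On a lattice, Theorem~\ref{thm:main} and Proposition~\ref{prop:regular} show that the regular coloring, with the best allocation of $N\ge(d+1)^D$ quadratic forms, has worst-case variance of order $nd^{D-2s}/N$. Optimizing over $d$ and applying Corollary~\ref{cor:rate} yields the following orders for the worst-case mean squared error divided by $n$, on large $D$-dimensional lattices.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & energy & entropy\\
\midrule
Upper bound from Proposition~\ref{prop:known} (M-matrices) & --- & $N^{-\max\{1,4/D\}}$\\
Regular coloring, exact order & $N^{-\max\{1,3/D\}}$ & $N^{-\max\{1,5/D\}}$\\
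Best linear estimator, exact order & $N^{-1-3/D}$ & $N^{-1-5/D}$\\
\bottomrule
\end{tabular}
\end{center}

The entry $N^{-1-3/D}$ is the rate found in~\cite{WCBB} for free electrons. For the energy in three dimensions, the regular coloring has the same worst-case rate $N^{-1}$ as Hutchinson's estimator, while the optimal rate is $N^{-2}$.

\section{Conclusions \& Outlook}\label{sec:conclusions}
The variance of stochastic probing admits a priori bounds on every graph without sign or decay assumptions, and it is controlled by mean-square polynomial approximation. On lattices, this identifies the optimal rate of linear estimators for every function whose mean-square error decays like $d^{-s}$ with $s>1/2$. We have not optimized the constants. It remains open whether the logarithm in the variance bound for general graphs can be reduced, what the optimal rate is for an individual function with $s\le1/2$, and whether adaptively chosen quadratic forms can beat the lower bound of Theorem~\ref{thm:minimax}.

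\end{document}
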